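# Optimal Fixed Weights for the Variational Eigensolver in Hybrid Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Hamiltonian learning algorithm of Wang, Li and Wang trains a circuit on a weighted sum of energies, with weights fixed in advance. It then reads a partition function and a Gibbs state off the circuit. We determine, for the best possible weights, how close to optimal the training loss must be to guarantee these outputs. In dimension $N=2^n$, weights roughly proportional to $1/j$ turn an excess loss $\delta$ into a relative error of at most $\sqrt{\beta\delta(1+\ln N)}$ in the partition function, for every Hamiltonian and every inverse temperature $\beta$. No Hamiltonian-independent weights improve even the leading constant, in the limit of large $n$ and then small error. For Hamiltonians of bounded degree and bounded coefficients at a fixed temperature, the largest excess that guarantees a small error $\epsilon\ge e^{-n^{1/10}}$ is $\Theta(\epsilon^2/\sqrt n)$ for the partition function and $\Theta(\epsilon^2/(\sqrt n\ln(1/\epsilon)))$ for the Gibbs state. By contrast, the arithmetic weights of the original proposal require an exponentially small excess, even for noninteracting spins. The bounds are worst-case over the unitaries that attain a given loss. We do not prove that training attains it.

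## I. INTRODUCTION

A basic way to characterize a quantum device is to infer its Hamiltonian from thermal data. Let $H(\boldsymbol\nu)=\sum_{\ell=1}^m\nu_\ell E_\ell$, where the $E_\ell$ are Pauli operators on $n$ qubits and $\boldsymbol\nu\in[-1,1]^m$. Suppose we know the expectation values $e_\ell$ of the $E_\ell$ in the Gibbs state of $H(\boldsymbol\mu)$. Then $\boldsymbol\mu$ minimizes the convex function [1]
$$L(\boldsymbol\nu)=\ln\operatorname{Tr}e^{-\beta H(\boldsymbol\nu)}+\beta\sum_\ell\nu_\ell e_\ell .\tag{1}$$

Wang, Li and Wang [2] proposed to compute $L$ and its gradient with a stochastic variational quantum eigensolver (SVQE). It trains a circuit $U$ on the loss
$$M(U)=\sum_{j=1}^Nq_j\langle j|U^\dagger HU|j\rangle,\qquad N=2^n,\tag{2}$$
where $\mathbf q$ is a fixed probability distribution from which the inputs are sampled. The energies of the states $U|j\rangle$ are then treated as eigenvalues. Unlike the free-energy losses of, for example, Ref. [3], this loss has no entropy term and does not involve the temperature.

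The analysis in Ref. [2] shows that $M$ can be measured to inverse-polynomial precision. It also bounds the error of the Gibbs state in terms of the errors of the eigenvalues. It does not connect the two statements. We ask whether inverse-polynomial precision in $M$ can be enough, and which weights demand the least precision.

The loss (2) comes from the ensemble variational principle of Gross, Oliveira and Kohn [4] and is also used in subspace-search eigensolvers [5]. The closest earlier work is that of Ding, Hong and Schilling [6]; see also Ref. [7]. For nondegenerate spectra they bound the errors of individual eigenvalues and eigenvectors, and they optimize the weights. For the summed error of all eigenvalues, their optimum is an arithmetic sequence, which is also the choice in the full-spectrum experiments of Ref. [2]. Such bounds involve the smallest gap between consecutive weights, which is $O(N^{-2})$, so they require exponentially small excess loss. We show that thermal quantities do not have this limitation, provided the weights are chosen very differently.

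Weights proportional to inverse rank are familiar in other settings: universal codes [8], the $1/k$ Monte Carlo ensemble of Hesselbo and Stinchcombe [9], and the embezzling states of van Dam and Hayden [10]. In each case one distribution serves every scale at a logarithmic cost. We borrow that idea. Our contributions are the following.

1. We prove a stability inequality for the loss (2) that controls the partition function and the Gibbs state. It assumes nothing about spectral gaps or the norm of $H$.
2. For arbitrary Hamiltonians, we prove a matching converse against all fixed weights. For the partition function it matches asymptotically in the leading constant.
3. For bounded-degree Hamiltonians at a fixed temperature, we show that the optimal dependence on system size improves from $1/n$ to $1/\sqrt n$. The converse uses only Ising chains.
4. Assuming that SVQE reaches the required precision, we carry out the rest of the learning algorithm in polynomial time. This replaces the $2^n$-dimensional convex program of Ref. [2].
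5. With arithmetic weights, we exhibit unitaries with exponentially small excess loss whose gradient estimates do not vanish anywhere near the target.

**Organization.** Sec. II defines the problem. Sec. III states the main results and sketches their proofs. Sec. IV treats arithmetic weights, and Sec. V concludes. Complete proofs for Sec. III are in the Supplementary Material.

## II. PROBLEM STATEMENT

Let $H$ have eigenvalues $\lambda_1\le\dots\le\lambda_N$, and let $\beta>0$. Write
$$Z=\sum_je^{-\beta\lambda_j},\qquad p_j=e^{-\beta\lambda_j}/Z,\qquad\rho=e^{-\beta H}/Z .$$
For a unitary $U$, put $|u_j\rangle=U|j\rangle$ and $\hat\lambda_j=\langle u_j|H|u_j\rangle$. Without sampling noise, the algorithm of Ref. [2] produces
$$\hat Z=\sum_je^{-\beta\hat\lambda_j},\qquad\sigma=\frac1{\hat Z}\sum_je^{-\beta\hat\lambda_j}|u_j\rangle\langle u_j|,\qquad\hat g_\ell=\beta\big(e_\ell-\operatorname{Tr}\sigma E_\ell\big)\tag{3}$$
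as its estimates of $Z$, $\rho$ and $\partial L/\partial\nu_\ell$. Jensen's inequality gives $\hat Z\le Z$. We write $D(\sigma,\rho)=\frac12\|\sigma-\rho\|_1$, so each $\hat g_\ell$ has error at most $2\beta D(\sigma,\rho)$.

We label the inputs so that $q_1\ge\dots\ge q_N\ge0$. Set $q_{N+1}=p_{N+1}=0$ and $w_k=q_k-q_{k+1}$. Normalization of $\mathbf q$ then reads $\sum_kkw_k=1$. The minimum of $M$ over all unitaries is $\sum_jq_j\lambda_j$ [4].

**Definition 1 (Excess loss).** The excess loss of $U$ is
$$\delta=\sum_jq_j(\hat\lambda_j-\lambda_j)=\sum_kw_k\Delta_k,\qquad\text{where }\Delta_k=\sum_{j\le k}(\hat\lambda_j-\lambda_j).\tag{4}$$

**Definition 2 (Tolerance).** Fix $\beta$ and a class of $n$-qubit Hamiltonians. The tolerance $\delta_Z(\epsilon)$ is the supremum of the numbers $\delta_0$ with the following property. There are weights $\mathbf q$ such that $1-\hat Z/Z\le\epsilon$ for every $H$ in the class and every $U$ with excess loss at most $\delta_0$. The tolerance $\delta_\rho(\epsilon)$ is defined in the same way with the requirement $D(\sigma,\rho)\le\epsilon$.

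The weights may depend on $n$, $\beta$, $\epsilon$ and the class, but not on $H$.

**Definition 3 (Bounded degree).** The class $\mathcal B_d$ consists of the Hamiltonians $\sum_\ell\nu_\ell E_\ell$ with $|\nu_\ell|\le1$ and distinct non-identity Pauli operators $E_\ell$, such that each $E_\ell$ acts on at most $d$ qubits and each qubit is acted on by at most $d$ of them.

## III. MAIN RESULTS

We begin with the stability inequality. We then find the optimal weights for two classes of Hamiltonians, and finally return to the learning algorithm.

### A. From the loss to the Gibbs state

**Proposition 1 (Stability).** *Suppose $w_1\ge\dots\ge w_N>0$. For any $H$ and $U$, put*
$$\kappa=\sum_{k=1}^N\frac{p_k^2-p_{k+1}^2}{w_k},\qquad x=\kappa\beta\delta .$$
*Then $1-\hat Z/Z\le\sqrt x$. If $x\le1$, then also $D(\sigma,\rho)\le5\sqrt{x\ln(e/x)}$, where the right side is read as $0$ at $x=0$.*

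*Sketch of Proof.* Fix an energy $E$ with $K$ eigenvalues below it. Suppose that $\ell$ of the first $K$ trial states have mean energy above $E$. They lower $\hat Z$ in proportion to $\ell$. Their cost in the loss is at least $w_K\ell^2/2$ per unit energy, because they occupy distinct ranks. We integrate over $E$ and apply the Cauchy–Schwarz inequality. ∎

### B. Arbitrary Hamiltonians

Let $h_N=\sum_{k\le N}1/k\le1+\ln N$. Define the *harmonic weights*
$$q_j=\frac1{h_N}\sum_{k=j}^N\frac1{k^2}.\tag{5}$$
To sample from them, draw $k$ with probability $1/(kh_N)$ and then draw $j$ uniformly from $\{1,\dots,k\}$.

**Proposition 2 (Optimality of harmonic weights).** *With the weights (5), every $H$, $U$ and $\beta$ satisfy*
$$1-\hat Z/Z\le\sqrt{\beta\delta h_N}.\tag{6}$$
*There are absolute constants $C,\epsilon_0>0$ such that, for the class of all Hamiltonians and $N^{-1/5}\le\epsilon\le\epsilon_0$,*
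$$\frac{\epsilon^2}{\beta(1+\ln N)}\le\delta_Z(\epsilon)\le\frac{(1+C\epsilon)\,\epsilon^2}{\beta\ln(\epsilon^4N)},\qquad\delta_\rho(\epsilon)=\Theta\!\left(\frac{\epsilon^2}{\beta n\ln(1/\epsilon)}\right).\tag{7}$$
*The weights (5) achieve both lower estimates. The converses need only classical two-body Ising Hamiltonians with coefficients of size at most $\mathrm{poly}(n,1/\epsilon)/\beta$.*

*Sketch of Proof.* For harmonic weights, $\kappa\le h_N$. For the converse, the numbers $kw_k$ define a probability distribution for $\ln k$ on an interval of length $\ln N$. Near some rank $K$ it must have low density. We build a Hamiltonian with exactly $K$ ground states and spoil the trial states whose ranks are close to $K$. ∎

**Remark 1.** Eq. (6) holds at all temperatures for one trained circuit. If the spectrum were known, one could take $\mathbf q=\mathbf p$, and the Gibbs variational principle would give $\ln(Z/\hat Z)\le\beta\delta$. Compared with this guarantee, fixing the weights in advance costs a factor of order $(\ln N)/\epsilon$.

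### C. Bounded-degree Hamiltonians

At a fixed temperature, the Gibbs state of a bounded-degree Hamiltonian cannot concentrate on a single scale of ranks far below $N$. To use this, let $g_k=\sqrt{\ln(eN/k)}$ and define
$$q_j=\frac1{S_N}\sum_{k=j}^N\frac1{k^2g_k},\qquad S_N=\sum_{k=1}^N\frac1{kg_k}=O(\sqrt n).\tag{8}$$

**Proposition 3 (Bounded degree).** *Fix $d\ge4$ and any $\beta>0$. For the weights (8), $\kappa=O(\sqrt n)$ uniformly on $\mathcal B_d$. There is $\epsilon_0>0$ such that, for this class and $e^{-n^{1/10}}\le\epsilon\le\epsilon_0$,*
$$\delta_Z(\epsilon)=\Theta\!\left(\frac{\epsilon^2}{\sqrt n}\right),\qquad\delta_\rho(\epsilon)=\Theta\!\left(\frac{\epsilon^2}{\sqrt n\,\ln(1/\epsilon)}\right).\tag{9}$$
*All constants depend only on $d$ and $\beta$. The weights (8) achieve both rates. The converses hold already for the chain with terms $Z_iZ_{i+1}$, $Z_i$ and $X_i$. In the second converse, the gradient component belonging to $X_1$ has error greater than $2\beta\epsilon$.*

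*Sketch of Proof.* An anti-concentration estimate for the energy gives $kp_k=O(1/g_k)$, which bounds $\kappa$. For the converse we use Ising chains with equally spaced energy levels. About $\sqrt n$ levels carry the Gibbs state, and we can move them across a range of order $n$ in $\ln k$. Frustrated segments adjust the level boundaries on very fine scales, so no weights can anticipate their positions. ∎

**Remark 2.** The last statement of Proposition 3 shows that asking only for the gradient, rather than the whole Gibbs state, does not improve the order of the tolerance.

### D. Hamiltonian learning algorithm

The stability inequality survives averaging over nearby ranks. For $\alpha\in[0,1]$, set $k_0=0$ and $k_{a+1}=\min\{N,\,k_a+1+\lfloor\alpha k_a\rfloor\}$. We call the integer intervals $(k_a,k_{a+1}]$ the *$\alpha$-bins*. For $\alpha>0$ there are $O(n/\alpha)$ of them. Such bins were used by Birgé to estimate decreasing densities [11].

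**Algorithm 1.** Start at $\boldsymbol\nu=0$ and repeat the following steps $T=\lceil(\beta m/\epsilon)^2\rceil$ times.

1. Train $U$ on $H(\boldsymbol\nu)$ by SVQE with the weights (5).
2. Estimate the mean of $\hat\lambda_j$ over each $\epsilon$-bin to within $\epsilon/\beta$, with total failure probability at most $\epsilon/(n+2\beta m)$. Let $\tilde\lambda_j$ be the estimate for the bin containing $j$.
3. For each $\ell$, draw $j$ with probability $\tilde p_j\propto e^{-\beta\tilde\lambda_j}$ and measure $E_\ell$ on $U|j\rangle$. If the outcome is $o_\ell$, set $G_\ell=\beta(e_\ell-o_\ell)$.
4. Replace $\boldsymbol\nu$ by the projection of $\boldsymbol\nu-\mathbf G/(2\beta\sqrt T)$ onto $[-1,1]^m$.

Return the average $\bar{\boldsymbol\nu}$ of the $T$ points at which SVQE was run.

**Proposition 4 (Correctness).** *Let $0<\epsilon\le1/4$. Suppose that the $e_\ell$ are exact and that every call to SVQE returns a circuit with excess loss at most $\epsilon^2/(\beta h_N)$. Then the relative entropy between the true and learned Gibbs states satisfies*
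$$\mathbb E\,S\big(\rho(\boldsymbol\mu)\,\|\,\rho(\bar{\boldsymbol\nu})\big)\le9\epsilon .$$
*Apart from training, Algorithm 1 uses $\mathrm{poly}(n,m,\beta,1/\epsilon)$ circuit runs and classical operations.*

**Remark 3.** For local Hamiltonians on a finite-dimensional lattice at fixed $\beta$, the Hessian of $L$ is at least $\Omega(1/m)$ on $[-1,1]^m$ [1]. In that case Proposition 4 gives $\mathbb E\|\bar{\boldsymbol\nu}-\boldsymbol\mu\|_2^2=O(m\epsilon)$.

## IV. AN EXAMPLE FOR ARITHMETIC WEIGHTS

Arithmetic weights satisfy $q_1\le2/N$. They therefore almost never sample the ranks that carry a Gibbs state of many qubits.

**Proposition 5.** *Fix $\beta>0$. Let $H(\boldsymbol\nu)=\sum_i\nu_iZ_i$ and $\boldsymbol\mu=(\frac12,\dots,\frac12)$, and suppose $q_1\le2/N$. There is $c=c(\beta)>0$ such that, for every $\boldsymbol\nu$ with $\|\boldsymbol\nu-\boldsymbol\mu\|_\infty\le\frac14$, some unitary $U$ satisfies*
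$$\delta\le4ne^{-c^2n/2},\qquad\ln(Z/\hat Z)\ge\beta cn,\qquad\|\hat{\mathbf g}\|_\infty\ge\beta c .$$
*This $U$ agrees with an exact minimizer of $M$ outside a set of inputs of $\mathbf q$-probability at most $4e^{-c^2n/2}$.*

*Proof.* Let $c=\min\{\frac18\tanh\frac\beta2,\ \frac1{2\beta}\ln\cosh\frac\beta4\}$. Start from a permutation that sorts the computational basis by energy. Complementary strings $y$ and $\bar y$ have opposite energies. Whenever these exceed $cn$ in absolute value, replace the two states by $(|y\rangle\pm|\bar y\rangle)/\sqrt2$, which both have mean energy zero.

By Hoeffding's inequality, at most $2Ne^{-c^2n/2}$ states change. Each has weight at most $2/N$, and its energy changes by at most $n$. This proves the bound on $\delta$ and the last assertion.

Now $|\hat\lambda_j|\le cn$ for all $j$. Hence $\ln\hat Z\le\ln N+\beta cn$, whereas $\ln Z\ge\ln N+n\ln\cosh(\beta/4)$. Finally, $e_i=-\tanh(\beta/2)$ gives
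$$\boldsymbol\nu\cdot\hat{\mathbf g}\le\beta\left(-\tfrac n4\tanh\tfrac\beta2+cn\right)\le-\beta cn ,$$
and $\|\boldsymbol\nu\|_1\le n$. ∎

The effect is asymptotic, so it does not conflict with the small-system experiments of Ref. [2].

## V. CONCLUSION

The choice of weights decides whether an inverse-polynomial excess loss says anything about thermal quantities. With arithmetic weights it does not. With the weights (5) and (8) it does, and Eqs. (7) and (9) give the best rates available to any fixed weights in the stated ranges.

Our converses concern what the value of the loss guarantees. A particular optimizer could return better unitaries than the worst ones with the same loss. It remains to identify the Hamiltonians for which small circuits reach these tolerances and can be trained to do so.

---

# Supplementary Material

We write $a_+=\max(a,0)$ and $\ln_+a=(\ln a)_+$.

## Appendix A: Proof for Proposition 1

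Replacing $H$ by $\beta H$, we may take $\beta=1$. Let $P_E$ project onto the eigenvalues at most $E$, and let $K=K(E)$ be its rank. Let $Q_k=\sum_{j\le k}|u_j\rangle\langle u_j|$. Integrals run over $E\ge\lambda_1$ unless stated otherwise. Direct integration gives
$$\int e^{-E}K\,dE=Z,\qquad\int\frac{e^{-2E}}{w_K}\,dE=\frac{\kappa Z^2}2.\tag{S1}$$
Since $\sum_{j\le k}(\lambda_k-\lambda_j)=\operatorname{Tr}(\lambda_k-H)_+\ge\operatorname{Tr}Q_k(\lambda_k-H)_+$, we also have
$$\Delta_k=\operatorname{Tr}Q_k(H-\lambda_k)+\operatorname{Tr}(\lambda_k-H)_+\ge\operatorname{Tr}Q_k(H-\lambda_k)_+ .\tag{S2}$$

We prove the first claim in a binned form. The claim itself is the case $\alpha=0$.

**Lemma S1.** *Under the assumptions of Proposition 1, let $\bar\lambda_j$ be the mean of $\hat\lambda$ over the $\alpha$-bin containing $j$, and let $\bar Z=\sum_je^{-\beta\bar\lambda_j}$. Then $1-\bar Z/Z\le\alpha+\sqrt x$.*

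*Proof.* Let $k^-$ be the largest bin endpoint not exceeding $k$, so that $k-k^-\le\alpha k$. Apply Jensen's inequality to (S2), first in each state and then in each complete bin. This gives
$$\Delta_k\ge\sum_{j\le k^-}(\bar\lambda_j-\lambda_k)_+=\int_{\lambda_k}^\infty\#\{j\le k^-:\bar\lambda_j>E\}\,dE .$$
Put $\ell=\ell(E)=\#\{j\le K:\bar\lambda_j>E\}$. The condition $E\ge\lambda_k$ is equivalent to $k\le K$. When it holds, the integrand is at least $(\ell-\alpha K-(K-k))_+$, and $w_k\ge w_K$. Since $\ell\le K$ and $\sum_{i\ge0}(a-i)_+\ge a_+^2/2$, Eq. (4) yields
$$\delta\ge\frac12\int w_K\,(\ell-\alpha K)_+^2\,dE .$$
At least $K-\ell$ of the $\bar\lambda_j$ are at most $E$. By (S1) and the Cauchy–Schwarz inequality,
$$Z-\bar Z\le\int e^{-E}\ell\,dE\le\alpha Z+\int e^{-E}(\ell-\alpha K)_+\,dE\le\alpha Z+\sqrt{2\delta}\,\sqrt{\kappa Z^2/2}.\qquad∎$$

For the second claim, let $\sigma_0=\sum_jp_j|u_j\rangle\langle u_j|$ and $\theta_j(E)=\|(1-P_E)u_j\|$. Then
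$$\rho-\sigma_0=\frac1Z\int e^{-E}(P_E-Q_K)\,dE .$$
The two projectors have equal rank. Hence $\frac12\|P_E-Q_K\|_1$ is the sum of the sines of their principal angles, which equals $\|(1-P_E)Q_K\|_1\le\sum_{j\le K}\theta_j$.

Eq. (S2) says that $\Delta_k\ge\int_{\lambda_k}^\infty\sum_{j\le k}\theta_j^2\,dE$. Therefore
$$\delta\ge\int w_K\,\Gamma(E)\,dE,\qquad\text{where }\Gamma(E)=\sum_{i=1}^Ki\,\theta_{K+1-i}^2 .$$
For $a\in(0,1]$ we have $\sum_{aK<i\le K}1/i\le\ln(e/a)$. Bound the terms with $i\le aK$ by one and apply Cauchy–Schwarz to the rest:
$$\sum_{j\le K}\theta_j\le aK+\sqrt{\Gamma(E)\ln(e/a)} .$$
Integrating and using (S1) gives $D(\sigma_0,\rho)\le a+\sqrt{(x/2)\ln(e/a)}$. Take $a=x$, or $a\to0$ if $x=0$. This gives $D(\sigma_0,\rho)\le2\sqrt{x\ln(e/x)}$.

Finally, let $\rho'$ be $\rho$ dephased in the basis $\{u_j\}$. Dephasing fixes $\sigma_0$, so $D(\rho',\sigma_0)\le D(\rho,\sigma_0)$. Jensen's inequality gives $\rho'\ge(\hat Z/Z)\sigma$, so $D(\sigma,\rho')\le1-\hat Z/Z\le\sqrt x$. By the triangle inequality,
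$$D(\sigma,\rho)\le\sqrt x+2D(\sigma_0,\rho)\le5\sqrt{x\ln(e/x)}.\qquad∎$$

## Appendix B: A lemma for the converses

The next lemma turns level boundaries at unpredictable ranks into bad unitaries with small excess loss.

**Lemma S2.** *Fix $\gamma>0$ and $0<c_0\le\frac12$, and let $\alpha_0,\Lambda>0$. Let $H$ be a random Hamiltonian that is diagonal in the computational basis. Suppose each realization comes with an ordering $|v_1\rangle,\dots,|v_N\rangle$ of that basis by energy and a set $\mathcal K$ of ranks $K\ge1/\alpha_0$, such that the following hold.*

*(a) For $K\in\mathcal K$ and $1\le i\le c_0K$, the state $|v_{K+1-i}\rangle$ has energy $\lambda_K$, and $|v_{K+i}\rangle=X_1|v_{K+1-i}\rangle$ has energy $\lambda_K+\gamma/\beta$. These pairs are disjoint.*

*(b) $\sum_{K\in\mathcal K}Kp_K\ge\frac12$.*

*(c) $\mathbb E\,\#\{K\in\mathcal K:|\ln K-u|\le2y\}\le y/\Lambda$ for all real $u$ and all $y\in[\alpha_0,1]$.*

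*Then, for all weights $\mathbf q$ and all $\alpha\in[\alpha_0,c_0^2]$, each of the following holds for some realization and some unitary:*

*(i) $\beta\delta\le C\alpha^2/\Lambda$ and $1-\hat Z/Z\ge c\alpha$;*

*(ii) $\beta\delta\le C\alpha^2\ln(1/\alpha)/\Lambda$ and $\operatorname{Tr}(\sigma-\rho)X_1\ge c\alpha\ln(1/\alpha)$.*

*Here $c,C>0$ depend only on $\gamma$ and $c_0$.*

*Proof.* Start from $u_j=v_j$. Rotate the pairs with $i\le\alpha K$ in case (i), and those with $i\le c_0K$ in case (ii), through the angle $\phi=\frac\pi8\min\{1,\alpha K/i\}$:
$$u_{K+1-i}=\cos\phi\,v_{K+1-i}+\sin\phi\,v_{K+i},\qquad u_{K+i}=-\sin\phi\,v_{K+1-i}+\cos\phi\,v_{K+i}.$$

*The errors.* Put $z=e^{-\gamma}$ and $s=\sin^2\phi<\frac16$. A rotated pair contributes
$$p_K(1+z-z^s-z^{1-s})=p_K(1-z^s)(1-z^{1-s})$$
to $1-\hat Z/Z$. In case (i), each $K$ has $\lfloor\alpha K\rfloor\ge\alpha K/2$ pairs with $\phi=\pi/8$. So (b) gives an error of at least $c\alpha$.

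Next, $\operatorname{Tr}\rho X_1=0$, and unrotated states contribute nothing to $\operatorname{Tr}\sigma X_1$. A rotated pair contributes
$$(Z/\hat Z)\,p_K(z^s-z^{1-s})\sin2\phi\ge c\,p_K\phi .$$
In case (ii), the angles belonging to $K$ sum to at least $\frac\pi8\alpha K\ln(c_0/\alpha)\ge\frac\pi{16}\alpha K\ln(1/\alpha)$. Again (b) gives the claimed error. Both error bounds hold for every realization.

*The excess loss.* We have
$$\beta\delta=\gamma\sum_{K\in\mathcal K}\sum_i\sin^2\phi\sum_{|k-K|<i}w_k .$$
Let $\alpha_0\le y\le c_0$. If $|k-K|<yK$, then $K\le2k$ and $|\ln k-\ln K|\le2y$. By (c) and $\sum_kkw_k=1$,
$$\mathbb E\sum_{K\in\mathcal K}\ \sum_{i\le yK}\ \sum_{|k-K|<i}w_k\le2y\sum_kkw_k\cdot\frac y\Lambda=\frac{2y^2}\Lambda.\tag{S3}$$
In case (i), take $y=\alpha$.

In case (ii), split the indices into ranges $yK/2<i\le yK$ with $y=c_0,c_0/2,\dots$. Stop at the first $y\le2\alpha$, and use the whole range $i\le yK$ there. On each range $\phi\le2\alpha/y$. By (S3), each of the $O(\ln(1/\alpha))$ ranges contributes at most $8\gamma\alpha^2/\Lambda$ to $\mathbb E\,\beta\delta$.

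In either case, some realization has excess loss no larger than the mean. ∎

We apply (i) with $\alpha=C'\epsilon$ and (ii) with $\alpha=C'\epsilon/\ln(1/\epsilon)$, where $C'$ is a large constant. For small $\epsilon$ the two errors then exceed $\epsilon$ and $2\epsilon$, respectively. Provided $\alpha\ge\alpha_0$, this gives
$$\delta_Z(\epsilon)=O\!\left(\frac{\epsilon^2}{\beta\Lambda}\right),\qquad\delta_\rho(\epsilon)=O\!\left(\frac{\epsilon^2}{\beta\Lambda\ln(1/\epsilon)}\right).\tag{S4}$$

## Appendix C: Proof for Proposition 2

### 1. Achievability

For $w_k=1/(h_Nk^2)$, summation by parts gives
$$\frac\kappa{h_N}=\sum_k(2k-1)p_k^2=\sum_{i,j}\min(p_i,p_j)^2\le\sum_{i,j}p_ip_j=1 .$$
Proposition 1 now gives (6) and both lower estimates in (7).

### 2. Prescribing the ground-state degeneracy

Adding an isolated vertex to a graph doubles its number of independent sets. Adding a vertex adjacent to all others increases that number by one. By following binary digits, we see that every $b$ with $2^s\le b<2^{s+1}$ counts the independent sets of some graph with at most $2s$ vertices.

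Let $0\le a<n-2s$. Place this graph on some of the qubits, leave $a$ further qubits idle, and call the rest pinned. At least one qubit is pinned, and we take it to be qubit 1. Let $V$ count the edges with both endpoints in state 1, plus the pinned qubits in state 1. Then $V$ is a two-body Ising Hamiltonian with nonnegative integer eigenvalues and a kernel of dimension $K=2^ab$.

### 3. The converse for the partition function

Take $\beta=1$ and $\epsilon\le1/40$. Put $\alpha=2\epsilon+40\epsilon^2\le3\epsilon$ and $s=\lceil2\log_2(1/\alpha)\rceil$. Then $(n-2s)\ln2\ge\ln(\epsilon^4N)>0$. For each pair $(a,b)$, let $H=(n+1/\alpha)V$. Note that $\alpha^{-2}\le K\le N/2$.

Define $\hat\lambda$ from $\lambda$ as follows. For $1\le i\le K$, raise $\lambda_{K+1-i}=0$ to $t_i=\ln_+(\alpha K/i)$. The total increase is at most $\alpha K$. Compensate by lowering the next $\lceil\alpha^2K\rceil$ eigenvalues by equal amounts, each at most $1/\alpha$.

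The first $K$ entries of $\hat\lambda$ are at most $n$ and the others are at least $n$, so $\hat\lambda$ is nondecreasing. Its partial sums are at least those of $\lambda$, and the totals agree. Thus $\lambda$ majorizes $\hat\lambda$. Horn's theorem [12] states that every vector majorized by the spectrum of $H$ is the diagonal of some $U^\dagger HU$. We take that $U$.

We have $Z\ge K$ and
$$\hat Z\le K-\sum_{i\ge1}\left(1-\frac i{\alpha K}\right)_++Ne^{-n}\le K-\frac{\alpha K}2+2 .$$
Hence $1-\hat Z/Z\ge\alpha/2-2\alpha^2>\epsilon$ for every $(a,b)$.

It remains to find a pair with small excess loss. Let $\psi(u)=\int_{u_+}^\infty\ln_+(1/y)\,dy$. This function is nonincreasing, equals $1$ for $u\le0$, vanishes for $u\ge1$, and satisfies $\int_0^\infty\psi=\frac14$.

Fix $k$ and put $k'=k/(1-\alpha)$. Then $\Delta_k=0$ unless $(1-\alpha^2)k\le K\le k'$. In that range, comparing the sum of the $t_i$ with an integral gives
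$$\Delta_k\le\alpha K\,\psi\!\left(\frac{K-k}{\alpha K}\right)\le\alpha K\,\psi\!\left(\frac{K-k}{\alpha k'}\right).$$
The intervals $[K,K+2^a)$ are disjoint for distinct pairs $(a,b)$. In this range their lengths are $K/b\le\alpha^2k'$. Therefore
$$\sum_{a,b}\frac{\Delta_k}b\le\alpha\int_{(1-\alpha^2)k}^\infty\psi\!\left(\frac{y-\alpha^2k'-k}{\alpha k'}\right)dy\le\alpha\left(2\alpha^2k'+\frac{\alpha k'}4\right)=\frac{\alpha^2k}4\cdot\frac{1+8\alpha}{1-\alpha}.$$
Multiply by $w_k$ and sum over $k$. For any weights, this gives $\sum_{a,b}\delta/b\le(1+C\epsilon)\epsilon^2$. On the other hand,
$$\sum_{a,b}\frac1b\ge(n-2s)\ln2\ge\ln(\epsilon^4N).$$
Some pair therefore has $\delta\le(1+C\epsilon)\epsilon^2/\ln(\epsilon^4N)$.

### 4. The converse for the Gibbs state

Taking $\epsilon_0$ small ensures that $n$ is large. Let $s=\lfloor n/4\rfloor$ and choose $(a,b)$ uniformly. Let $\beta H=nV$, except that the penalty on qubit 1 is reduced from $n$ to $1$. Then $\beta H$ has $K$ states at energy $0$, their images under $X_1$ at energy $1$, and all other states at energy at least $n$.

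Order the second level as the mirror image of the first, and take $\mathcal K=\{K\}$. Conditions (a) and (b) of Lemma S2 hold with $\gamma=1$ and $c_0=\frac12$. The $2^s(n-2s)$ equally likely values of $\ln K$ are at least $2^{-s-1}$ apart. Hence (c) holds with $\alpha_0=2^{-s}$ and $\Lambda=(n-2s)/9$. For $\epsilon\ge N^{-1/5}$, Eq. (S4) completes the proof. ∎

## Appendix D: Proof for Proposition 3

In this appendix, constants depend only on $d$ and $\beta$.

### 1. Achievability

We need an auxiliary anti-concentration estimate. The Berry–Esseen bound of Ref. [13] assumes decay of correlations and loses logarithms, so we give a direct proof. It uses exchangeable pairs in the manner of Ref. [14], with Gaussian detailed-balance filters in the manner of Ref. [15].

**Lemma S3.** *For $H\in\mathcal B_d$ with $\boldsymbol\nu\ne0$, every energy interval $[E,E+1]$ has Gibbs probability at most $C/\|\boldsymbol\nu\|_2$.*

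*Proof.* Let $S_\ell$ be the union of the supports of all terms that overlap $E_\ell$. Let $a_\ell$ be the sum of $|\nu_{\ell'}|$ over the terms meeting $S_\ell$. Bounded degree gives $\sum_\ell a_\ell^2\le C\|\boldsymbol\nu\|_2^2$. Let $\mathbb E_\ell$ denote the uniform average over Pauli operators $A$ on $S_\ell$. In an eigenbasis of $H$, define
$$R_{ij}=\sum_\ell\mathbb E_\ell|A_{ij}|^2=R_{ji},\qquad\omega_{ij}=\lambda_j-\lambda_i .$$

*Step 1: every eigenstate has many bounded energy jumps.* Expand $H=\sum_PP\otimes H_P$ in Pauli operators $P$ on $S_\ell$. By the choice of $S_\ell$, the coefficient of $E_\ell$ is the scalar $\nu_\ell$. With $\bar H=\mathbb E_\ell AHA$,
$$\mathbb E_\ell[H,A]^\dagger[H,A]=\mathbb E_\ell(AHA-H)^2=\sum_{P\ne I}I\otimes H_P^2+(H-\bar H)^2\ge\nu_\ell^2 .$$
Thus $\sum_jR_{ij}\omega_{ij}^2\ge\|\boldsymbol\nu\|_2^2$ for every $i$. Also $\|[H,[H,A]]\|\le Ca_\ell$, so $\sum_jR_{ij}\omega_{ij}^4\le C\|\boldsymbol\nu\|_2^2$. Hence there is a constant $\Omega$ such that
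$$\sum_{j:\,|\omega_{ij}|\le\Omega}R_{ij}\omega_{ij}^2\ge\tfrac12\|\boldsymbol\nu\|_2^2\qquad\text{for every }i.\tag{S5}$$

*Step 2: the drift is small.* Let $f(\omega)=e^{-\beta\omega/2-\omega^2}$, so that $p_if(\omega_{ij})=p_jf(\omega_{ji})$. Put $b_i=\sum_jR_{ij}\omega_{ij}f(\omega_{ij})$. We claim that
$$\sum_ip_ib_i^2\le C\|\boldsymbol\nu\|_2^2.\tag{S6}$$
Write $f(\omega)=\int\hat f(t)e^{\mathrm i\omega t}dt$, where $|\hat f(t)|\le Ce^{-t^2/4}$. Define
$$Y_A=\int\hat f(t)\,e^{\mathrm iHt}[H,A]e^{-\mathrm iHt}dt,\qquad V_A=AY_A+Y_A^\dagger A,\qquad V=\sum_\ell\mathbb E_\ell V_A .$$
The matrix elements of $Y_A$ are $(Y_A)_{ji}=\omega_{ij}f(\omega_{ij})A_{ji}$. It follows that $V_{ii}=2b_i$ and $Y_A\rho=-\rho Y_A^\dagger$. By the second identity and cyclicity of the trace, every operator $O$ satisfies
$$\operatorname{Tr}(\rho OV_A)=\operatorname{Tr}\big(\rho[O,Y_A^\dagger]A\big).\tag{S7}$$

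Join two qubits when they share a term. This graph has degree at most $d^2$. For operators $O,O'$ whose supports have bounded size and lie at distance $r$, the Lieb–Robinson bound [16] gives
$$\|[e^{\mathrm iHt}Oe^{-\mathrm iHt},O']\|\le C\|O\|\|O'\|\,e^{C|t|}(2d^2)^{-r}.$$
The decay rate may be prescribed in this way because the interactions have finite range.

Let $A$ and $A'$ belong to terms $\ell$ and $\ell'$ at distance $r$. Take $O=V_{A'}$ in (S7), expand the commutator, and integrate the Lieb–Robinson bound against the Gaussian factors. Since $\|[H,A]\|\le2a_\ell$, we obtain
$$|\operatorname{Tr}(\rho V_{A'}V_A)|\le Ca_\ell a_{\ell'}(2d^2)^{-r}.$$
At most $Cd^{2r}$ terms lie at distance $r$ from a given term. Summing and using $2a_\ell a_{\ell'}\le a_\ell^2+a_{\ell'}^2$ gives $\operatorname{Tr}\rho V^2\le C\|\boldsymbol\nu\|_2^2$. Since $V$ is Hermitian, $\sum_ip_iV_{ii}^2\le\operatorname{Tr}\rho V^2$. This proves (S6).

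*Step 3: comparison.* Let $\Phi(\lambda)$ be $\lambda-E$ clipped to $[-\Omega,\Omega+1]$. Exchanging $i$ and $j$ shows that
$$\sum_{i,j}p_iR_{ij}f(\omega_{ij})\,\omega_{ij}\big(\Phi(\lambda_j)-\Phi(\lambda_i)\big)=-2\sum_ip_ib_i\Phi(\lambda_i).$$
By (S6), the right side is at most $C\|\boldsymbol\nu\|_2$. Every term on the left is nonnegative. Keep only those with $\lambda_i\in[E,E+1]$ and $|\omega_{ij}|\le\Omega$, for which $\Phi(\lambda_j)-\Phi(\lambda_i)=\omega_{ij}$. By (S5), they sum to at least $c\|\boldsymbol\nu\|_2^2$ times the probability of the interval. ∎

**Lemma S4.** *For $H\in\mathcal B_d$ and every $k$, we have $kp_k\le C/g_k$.*

*Proof.* Write $kp_k=\sum_{i\le k}p_ie^{-\beta(\lambda_k-\lambda_i)}$ and group the eigenvalues into unit intervals. Lemma S3 gives $kp_k\le\min\{1,C/\|\boldsymbol\nu\|_2\}$. This proves the claim when $4d^2\beta^2\|\boldsymbol\nu\|_2^2\ge\ln(N/k)$.

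Otherwise, split the terms into $d^2$ classes, each with pairwise disjoint supports. Convexity of $\ln\operatorname{Tr}\exp$ gives
$$\ln\operatorname{Tr}e^{-2\beta H}\le\ln N+d^{-2}\sum_\ell\ln\cosh(2d^2\beta\nu_\ell)\le\ln N+2d^2\beta^2\|\boldsymbol\nu\|_2^2 .$$
Since $H$ is traceless, $Z\ge N$. Hence $(kp_k)^2\le k\sum_ip_i^2\le(k/N)^{1/2}$, which again proves the claim. ∎

For the weights (8), $w_k=1/(S_Nk^2g_k)$ is decreasing in $k$, and so is $g_k$. Summation by parts and Lemma S4 give
$$\kappa\le S_N\sum_k(2k-1)g_kp_k^2\le CS_N=O(\sqrt n).$$
Proposition 1 now gives both lower estimates in (9).

### 2. The converse

We verify the conditions of Lemma S2 with $\Lambda=\Omega(\sqrt n)$. Taking $\epsilon_0$ small ensures that $n$ is large.

*The chain.* Fix an integer $B\ge2$ with $\tau=1/B\le\tanh\beta$. Put
$$\gamma=2\operatorname{artanh}\tau,\qquad z=e^{-\gamma},\qquad\eta=\frac z{1+z}=\frac{1-\tau}2.$$
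A *constraint* $P=s$, with $P$ a Pauli operator and $s=\pm1$, is the term $-\frac\gamma{2\beta}sP$. Its coefficient lies in $[-1,1]$, and violating it costs energy $\gamma/\beta$.

A *segment* of length $L\ge3$ and sign $s$ occupies $L-1$ consecutive sites $i,\dots,i'$. It imposes $Z_i=1$, $Z_{i'}=s$, and $Z_jZ_{j+1}=1$ on each of its bonds. Its configurations correspond bijectively to the violation patterns in $\{0,1\}^L$ of even parity if $s=1$, and of odd parity if $s=-1$.

Let $Q=B^{L_0}$ be the least power of $B$ that is at least $n^{1/9}$. For each $j=1,\dots,Q$, take $Q-3$ segments of length $jL_0$, all on disjoint sites. Give sign $+1$ to the first $b_j$ of them and sign $-1$ to the rest, where the $b_j$ are independent and uniform in $\{0,\dots,Q-3\}$. The total length of the segments is $A=O(n^{1/3}\ln n)$, so $A/\sqrt n=o(1/Q)$.

Independently, choose an integer $R$ uniformly from $[n/2,n]$. Impose $Z_i=1$ on $R-A$ further sites, including site 1, and leave all remaining sites idle. There are now $R$ constraints. Let $K(t)$ count the configurations with at most $t$ violations, and set
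$$\mathcal K=\{K(t):|t-\eta R|\le\sqrt n\}.$$
All estimates below are uniform for $|t-\eta R|\le2\sqrt n$.

*Counting configurations.* Let $F_a$ be the coefficient of $\zeta^t$ in $(1-\zeta)^{a-1}(1+\zeta)^{R-a}$. It is the sum, over strings in $\{0,1\}^R$ of weight at most $t$, of the parity sign of $a$ specified bits. Expanding the parity conditions gives
$$K(t)=2^{n-R}\sum_{S}\Big(\prod_{e\in S}s_e\Big)F_{L(S)},\tag{S8}$$
where $S$ ranges over sets of segments and $L(S)$ is their total length.

For $i\le t$ we have $\binom R{i-1}/\binom Ri\le z+o(1)<1$. Therefore $F_0=\Theta\big(\binom Rt\big)$, and replacing $t$ by $t-1$ multiplies $F_0$ by at most $z+o(1)$. The strings counted by $F_0$ have mean weight $t-O(1)$, so $F_1/F_0=\tau+O(n^{-1/2})$.

Differentiating the generating function gives the Krawtchouk recurrence
$$(R-a)F_{a+1}=(R-1-2t)F_a-(a-1)F_{a-1},\qquad a\ge1.$$
If $a\le A$ and $F_a/F_{a-1}\ge\tau/2$, it yields $F_{a+1}/F_a=\tau+O(n^{-1/2})$, with a constant independent of $a$. By induction,
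$$F_a=F_0\,\tau^a\big(1+o(1/Q)\big)\qquad\text{uniformly for }a\le A.\tag{S9}$$

The segment lengths $L_e$ satisfy $\sum_e\tau^{L_e}=(Q-3)\sum_{j=1}^QQ^{-j}\le1$. Hence all products $\prod_e(1\pm\tau^{L_e})$ lie between two positive constants. Inserting (S9) into (S8) gives
$$K(t)=(1+o(1))\,2^{n-R}F_0\prod_e\big(1+s_e\tau^{L_e}\big).\tag{S10}$$

Let $K_\pm$ be the values of $K(t)$ for the two signs of one segment of length $jL_0$, with all other signs fixed. In (S8), the sets containing this segment give $(K_+-K_-)/2$, and the other sets give $(K_++K_-)/2$. By (S9), the ratio of these two quantities is $Q^{-j}(1+o(1/Q))$. Thus
$$\ln(K_+/K_-)=2Q^{-j}\big(1+o(1/Q)\big).\tag{S11}$$

*Condition (c).* Fix $R$ and $t$, and consider two vectors $(b_1,\dots,b_Q)$ that first differ at position $j$. By (S11), their values of $\ln K(t)$ differ by at least
$$2Q^{-j}\left(1-\frac{Q-3}{Q-1}-o(1/Q)\right)\ge Q^{-j-1}$$
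if $j<Q$, and by at least $Q^{-Q}$ if $j=Q$. So the $(Q-2)^Q$ equally likely values are at least $\alpha_0=Q^{-Q}$ apart. For $y\ge\alpha_0$, the probability that $|\ln K(t)-u|\le2y$ is therefore at most $5yQ^Q/(Q-2)^Q=O(y)$.

By (S10), for $y\le1$ this probability vanishes unless
$$(n-R)\ln2+\ln F_0=u+O(1).\tag{S12}$$
The left side grows by at least $\gamma-o(1)$ with each step in $t$. Hence each $R$ admits only $O(1)$ such values of $t$. By Stirling's formula, the left side also equals
$$n\ln2-R\big(\ln2-H_2(\eta)\big)+O(\sqrt n),$$
where $H_2(\eta)<\ln2$ is the binary entropy. Hence only $O(\sqrt n)$ values of $R$ can satisfy (S12), and each has probability $O(1/n)$. The expectation in (c) is thus $O(y/\sqrt n)$.

*Condition (a).* By (S10), level $t$ contains at least $(1-z-o(1))K(t)$ states. By symmetry among the $R-A$ single-site constraints outside the segments, the fraction of these states that violate the constraint at site 1 is at most $t/(R-A)<\frac12$. So at least $c_0K(t)$ of them satisfy it, where $c_0=(1-z)/3$.

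The operator $X_1$ maps the satisfying states of level $t$ bijectively onto the violating states of level $t+1$. In each level, list the violating states first and the satisfying states last. Order the violating states as the mirror image of the satisfying states one level below. This gives (a).

*Condition (b).* We have $K(t)p_{K(t)}\ge\Pr[\text{exactly }t\text{ violations}]$ in the Gibbs state. The number of violations is a $\mathrm{Binomial}(R-A,\eta)$ variable plus a term between $0$ and $A=o(\sqrt n)$. The binomial has variance at most $n/4$, so Chebyshev's inequality gives (b).

Finally, $K(t)\ge e^{\Omega(n)}\ge1/\alpha_0$, and $\alpha_0\le e^{-n^{1/9}}$. Eq. (S4) therefore applies for $\epsilon\ge e^{-n^{1/10}}$ and gives both upper estimates in (9). In case (ii) the error in the expectation of $X_1$ exceeds $2\epsilon$, which proves the statement about the gradient. ∎

## Appendix E: Proof for Proposition 4

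Consider one iteration at a point $\boldsymbol\nu$, and let $\tilde\sigma=\sum_j\tilde p_j|u_j\rangle\langle u_j|$ and $\tilde Z=\sum_je^{-\beta\tilde\lambda_j}$. Lemma S1 with $\alpha=\epsilon$ and $\kappa\le h_N$ gives $1-\bar Z/Z\le2\epsilon\le\frac12$. Hence $\ln(Z/\bar Z)\le4\epsilon$.

The distribution $\tilde{\mathbf p}$ is constant on bins. When step 2 succeeds, it follows that
$$S\big(\tilde\sigma\|\rho(\boldsymbol\nu)\big)=\ln\frac Z{\tilde Z}+\beta\sum_j\tilde p_j(\bar\lambda_j-\tilde\lambda_j)\le\ln\frac Z{\bar Z}+2\epsilon\le6\epsilon .$$
In every case this relative entropy is at most $\|\ln\rho(\boldsymbol\nu)\|\le n+2\beta m$. Its expectation is therefore at most $7\epsilon$.

Given $\boldsymbol\nu$ and $\tilde\sigma$, the vector $\mathbf G$ has mean $\bar G_\ell=\beta(e_\ell-\operatorname{Tr}\tilde\sigma E_\ell)$. Expanding the relative entropies gives the identity
$$L(\boldsymbol\nu)-L(\boldsymbol\mu)=\bar{\mathbf G}\cdot(\boldsymbol\nu-\boldsymbol\mu)+S\big(\tilde\sigma\|\rho(\boldsymbol\nu)\big)-S\big(\tilde\sigma\|\rho(\boldsymbol\mu)\big),\tag{S13}$$
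in which the last relative entropy is nonnegative.

Let $r=1/(2\beta\sqrt T)$. Projection onto the cube does not increase the distance to $\boldsymbol\mu$, and $\|\mathbf G\|_2^2\le4\beta^2m$. Telescoping $\|\boldsymbol\nu_t-\boldsymbol\mu\|_2^2$ over the iterations gives
$$\sum_{t=1}^T\mathbf G_t\cdot(\boldsymbol\nu_t-\boldsymbol\mu)\le\frac m{2r}+2r\beta^2mT=2\beta m\sqrt T\le2\epsilon T .$$
Take expectations in (S13), average over the iterations, and use convexity of $L$. This gives $\mathbb E[L(\bar{\boldsymbol\nu})-L(\boldsymbol\mu)]\le9\epsilon$. The quantity in brackets equals $S(\rho(\boldsymbol\mu)\|\rho(\bar{\boldsymbol\nu}))$.

It remains to count resources. Measuring a uniformly random term on a uniformly random trial state from a bin gives, after rescaling, an unbiased estimate of the bin mean with absolute value at most $m$. By Hoeffding's inequality, step 2 needs $O(1+\beta^2m^2/\epsilon^2)$ circuit runs for each of the $O(n/\epsilon)$ bins, up to a logarithmic factor. In step 3, one samples a bin and then a uniform index within it. All costs outside training are therefore polynomial. ∎
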